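# A Critical Temperature for Log-Linear Learning under Compromised Communication in Singleton and Matroid Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning leads agents who observe one another to near-optimal allocations, but this guarantee can fail when even one agent is blind. We determine how much randomization is needed to retain it. We consider $n$-agent resource allocation games with concave welfare, marginal values in $[0,1]$, and marginal-contribution utilities. Action sets are singleton or matroid, with bounded rank and at most $m\ge3$ actions and resources, and the optimal welfare is at least $n/2$. Suppose that $b\ge 1$ agents are blind and all agents use temperature $\tau$. For fixed $m$, as $\tau\to0$ and $b/n\to0$, the worst-case stationary efficiency equals

$$\min\Big\{1,\frac{1+\gamma}{2-\gamma}\Big\}+o(1),\qquad \gamma=\tau\ln(n/b).$$

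Thus $1/(2\ln(n/b))$ is a critical temperature. For large $n/b\ge m$, the worst-case efficiency loss at the best temperature is $\Theta(\ln m/\ln(n/b))$. The guarantees also hold for finite-time averages under adaptive, arbitrary faults. In contrast, every non-matroid family of pairwise incomparable actions admits games that need exponential time to recover from a disturbance, at every temperature.

## 1. Introduction

Sensor networks, vehicle teams, and other large multiagent systems must divide resources among their members without a central controller. A standard game-theoretic design rewards each agent with its marginal contribution to the system-level objective. For submodular objectives, every Nash equilibrium then attains half of the optimum (Vetta, 2002). *Log-linear learning* does better: its stationary distribution concentrates on optimal allocations as the temperature tends to zero (Blume, 1993; Marden and Shamma, 2012).

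Both statements require that agents observe one another. With *blind* agents, the price of anarchy deteriorates (Grimsman et al., 2020), and in set cover games a different local utility design does not repair it (Singh and Brown, 2026). One communication failure can ruin the zero-temperature limit of log-linear learning in a potential game (Brown et al., 2017). The influence of a single deviating agent on learning is also studied by Balcan et al. (2009), Jaleel et al. (2019), and Shah and Marden (2026). On the positive side, inefficient equilibria are fragile (Seaton and Brown, 2023). Maddux et al. (2024) prove that log-linear learning tolerates perturbations in general potential games, but the tolerated perturbation is exponentially small in the number of agents.

Hill et al. (2026) propose temperature as a defense. For each singleton set cover game, they find a temperature with near-optimal nominal efficiency and positive efficiency when all agents are blind. They also show that the second quantity has no uniform lower bound, and they leave stronger guarantees and partial failures for future work. This leads to the following question:

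*When part of a large system is compromised, how much must agents randomize to remain near-optimal, and how much is lost if they randomize less?*

We answer this question for singleton and matroid games with concave welfare and marginal values in $[0,1]$. The answer is described by

$$\varphi(\gamma):=\begin{cases}\dfrac{1+\gamma}{2-\gamma},&0\le\gamma\le 1/2,\\[2mm] 1,&\gamma\ge1/2.\end{cases}$$

Theorem 3.1 gives the guarantee. If a fraction $p$ of updates is faulty, then long-run welfare is at least $\varphi(\tau\ln(1/p))$ times optimal, up to an additive error per agent. For bounded action sets, this error vanishes as $\tau,p\to0$, uniformly in the number of agents. The faults may be chosen by an adaptive adversary.

Theorem 4.1 shows that $\varphi$ is exact, already for permanently blind agents in singleton set cover games. It also shows that the game-independent temperature $1/\ln(1/p)$ has worst-case loss of the smallest possible order. Corollary 4.2 restates these results as efficiencies when the optimum is proportional to the number of agents. Theorem 5.1 shows that the matroid assumption cannot be dropped from Theorem 3.1.

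The proof of Theorem 3.1 builds on two known ideas. The first is that small entropy dissipation implies a local form of stationarity, which can suffice for optimization (Liu et al., 2024). The second is to compare states along augmenting paths (Jerrum and Sinclair, 1989), paying for the barrier on each path (Holley and Stroock, 1988). We add an accounting for adaptive faults, a path count that allows arbitrarily many agents per resource, and a sharp relation between barriers and welfare. The role of matroids in Theorem 5.1 parallels their role for best-response dynamics in Ackermann et al. (2008).

## 2. Model

### 2.1 Multiagent Resource Allocation

There are agents $N=\{1,\dots,n\}$ and a finite resource set $\mathcal R$. Agent $i$ selects an action $a_i\in\mathcal A_i\subseteq 2^{\mathcal R}$. Let $x_r(a)$ count the agents that use $r$ in the profile $a$. The system-level objective is

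$$W(a):=\sum_{r\in\mathcal R}w_r(x_r(a)),$$

where $w_r(0)=0$ and the increments of $w_r$ are nonincreasing and lie in $[0,1]$. In a *set cover* game, $w_r(x)=v(r)\min\{x,1\}$. Fix an optimal profile $a^*$, and assume $W^*:=W(a^*)>0$.

When the profile $a$ is clear, write

$$\Delta_r^+:=w_r(x_r+1)-w_r(x_r),\qquad \Delta_r^-:=w_r(x_r)-w_r(x_r-1),$$

the latter for $x_r\ge1$. Concavity gives

$$\sum_{r:\,x_r\ge1}x_r(a)\Delta_r^-\le W(a).\tag{1}$$

For $m\ge2$ and $\kappa\ge1$, let $\mathcal G(m,\kappa)$ be the class of games in which each $\mathcal A_i$ is the set of bases of a matroid of rank at most $\kappa$ on a set $\mathcal R_i$, with $|\mathcal R_i|\le m$ and $|\mathcal A_i|\le m$. *Singleton* games, in which each agent selects one resource, have $\kappa=1$. Any number of agents may share a resource.

We use three standard facts (Schrijver, 2003, Chapter 39). For a base $X$ and a set $Y$ of the same size, the *exchange graph* joins $r\in X\setminus Y$ to $r'\in Y\setminus X$ whenever $X-r+r'$ is a base.

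- **(M1)** If $Y$ is a base, the exchange graph has a perfect matching.
- **(M2)** If the exchange graph has exactly one perfect matching, $Y$ is a base.
- **(M3)** Suppose a nonempty finite downward-closed family is not the family of independent sets of a matroid. Then there are a set $S$ and distinct elements $e_1,e_2,e_3\notin S$ such that the family contains $S+e_1$ and $S+e_2+e_3$, but neither $S+e_1+e_2$ nor $S+e_1+e_3$.

### 2.2 Marginal-Contribution Utility Function

An *informed* agent has utility $U_i(a):=W(a)-W(\emptyset,a_{-i})$. A *blind* agent has utility $W(a_i,\emptyset)$, the value its action would have if it were alone. In $\mathcal G(m,\kappa)$ we have $0\le U_i\le\kappa$ and $0\le W\le\kappa n$.

### 2.3 Log-Linear Learning with Faults

At each step $t\ge1$, an agent $i_t$ is drawn uniformly and independently of the past. It selects each action with probability proportional to $e^{\text{utility}/\tau}$, where $\tau>0$ is the temperature. For an informed agent $i$, this is a draw from the conditional distribution $\pi(\cdot\mid a_{-i})$ of

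$$\pi(a)\propto e^{W(a)/\tau}.$$

We also allow more general failures. After $i_t$ is drawn, and before its new action is drawn, an adversary who knows the history may declare the step *faulty*. In a faulty step the adversary selects the agent's action. In every other step the agent updates as an informed agent. Let $p_t$ be the probability that step $t$ is faulty. The *fault rate* over $T$ steps is $p:=\frac1T\sum_{t=1}^Tp_t$.

This model includes intermittent jamming and false observations. It includes $b$ blind agents, or $b$ agents with missing incoming links, with $p=b/n$.

### 2.4 Expected System-Level Objective Relative to Optimal

Performance over $T$ steps is

$$\overline W_T:=\frac1T\sum_{t=0}^{T-1}E[W(a(t))].$$

When the only failure is a fixed set of blind agents, the process is an irreducible Markov chain. Then $\overline W_T$ converges to the stationary expectation $\overline W_\infty$, and we define $\mathrm{Eff}_\tau(G):=\overline W_\infty/W^*$, as in Hill et al. (2026).

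Unless stated otherwise, $C$, $c$, and the constants in $O(\cdot)$ are positive and absolute. The function $\varphi$ is nondecreasing and $\frac43$-Lipschitz.

### 2.5 Hub Game

The following singleton set cover game $G^\circ(K,h)$, with $K\ge1$ and $h\in(0,1/2]$, is used to prove Theorem 4.1. Its resources are:

1. a *hub* and a *spare*, each of value $1$;
2. for each $j\le K$, resources $H_j$, $M_j$, $L_j$ of values $1$, $1-h$, $h$.

One blind agent $Z$ chooses between the hub and the spare. There are also $K$ pairs of informed agents. Agent $X_j$ chooses from $\{H_j,M_j\}$, and agent $Y_j$ chooses from $\{H_j,L_j,\text{hub}\}$. Placing every $X_j$ on $M_j$ and every $Y_j$ on $H_j$ shows that $W^*\ge K(2-h)+1$.

## 3. Robust Temperature Selection under Arbitrary Faults

We first bound welfare in terms of the temperature and the fault rate. The agents do not need to know which steps are faulty.

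**Theorem 3.1.** *Let $G\in\mathcal G(m,\kappa)$ and $\tau>0$. Run log-linear learning for $T$ steps from any initial profile, with fault rate $p$. Let $\ell>0$ satisfy $p+n/T\le e^{-\ell}$. Then*

$$\overline W_T\ge\varphi(\tau\ell)\,W^*-C\kappa n\Big(\tau\ln m+\sqrt{\frac{\ln m}{\ell}}\Big).\tag{2}$$

*If $\tau\ell\ge1$, then also*

$$\overline W_T\ge W^*-C\kappa n\,\tau\ln m.\tag{3}$$

*If the only failure is a fixed set of at most $b$ blind agents, where $1\le b<n$, both statements hold for $\overline W_\infty$ with $\ell=\ln(n/b)$.*

*Proof:* Put $\delta:=p+n/T$ and $\Gamma:=\kappa/\tau+\ln m$. For a distribution $\mu$ on profiles, let $\mu_{-i}$ be its marginal on $a_{-i}$, and define

$$\mu^{(i)}(a):=\mu_{-i}(a_{-i})\,\pi(a_i\mid a_{-i}),\qquad D(\mu):=\frac1n\sum_i \mathrm{KL}(\mu\,\|\,\mu^{(i)}),$$

where KL is relative entropy. Part 1 shows that $D$ is small on average along the process. Parts 2–4 show that small $D$ forces high welfare. Part 5 selects the parameters.

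*Part 1: Faults add little relative entropy.* Let $\mu_t$ be the law of $a(t)$, and write $\mu=\mu_{t-1}$. Let $\nu_i$ be the law of $a(t)$ given $i_t=i$. Its marginal on $a_{-i}$ is $\mu_{-i}$.

Given $i_t=i$ and $a_{-i}$, the new action has law $(1-s)\pi(\cdot\mid a_{-i})+s\xi$, where $s$ is the conditional probability of a fault and $\xi$ is some distribution. Every value of $\pi(\cdot\mid a_{-i})$ is at least $e^{-\Gamma}$. By convexity, this mixture has relative entropy at most $s\Gamma$ with respect to $\pi(\cdot\mid a_{-i})$. Two applications of the chain rule give

$$\begin{aligned}\mathrm{KL}(\nu_i\|\pi)&\le \mathrm{KL}(\mu_{-i}\|\pi_{-i})+\Gamma\Pr[\text{fault}\mid i_t=i]\\&=\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu\|\mu^{(i)})+\Gamma\Pr[\text{fault}\mid i_t=i].\end{aligned}$$

Since $\mu_t$ is the average of the $\nu_i$, convexity yields

$$\mathrm{KL}(\mu_t\|\pi)\le \mathrm{KL}(\mu_{t-1}\|\pi)-D(\mu_{t-1})+\Gamma p_t.$$

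Also $\mathrm{KL}(\mu_0\|\pi)\le n\Gamma$, because $\pi\ge e^{-n\Gamma}$. Summing over $t$,

$$\frac1T\sum_{t=0}^{T-1}D(\mu_t)\le\Gamma\delta.\tag{4}$$

*Part 2: The optimality gap splits into paths.* An *arc* is a triple $(i,r,r')$ with $r,r'\in\mathcal R_i$ distinct. It is directed from $r$ to $r'$ and belongs to agent $i$. There are at most $nm^2$ arcs. Each resource $r$ has the same number $\deg(r)$ of incoming and outgoing arcs.

For a walk $P$ with $k\ge1$ arcs that visits $r_0,\dots,r_k$, define the reference weight

$$q(P):=m^{-2}4^{-k}\prod_{j=1}^{k-1}\frac1{\deg(r_j)}.$$

Fix an arc $e$ and a position $j\le k$. Summing over the forward and backward extensions of $e$, one arc at a time, gives

$$\sum_{P\text{ of length }k\text{ with }j\text{th arc }e}q(P)=m^{-2}4^{-k}.\tag{5}$$

Now fix a profile $a$. By (M1), match $a_i\setminus a_i^*$ to $a_i^*\setminus a_i$ for each agent $i$, and regard the matched pairs as arcs. Delete directed cycles until an acyclic set $F$ remains. Then $|F|\le\kappa n$, and the degrees in $F$ satisfy

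$$\mathrm{out}_r\le x_r(a),\qquad \mathrm{out}_r-\mathrm{in}_r=x_r(a)-x_r(a^*).$$

Release mass $(\mathrm{out}_r-\mathrm{in}_r)_+$ at each $r$. Mass at $r$ takes each outgoing arc of $F$ with probability $1/\max\{\mathrm{in}_r,\mathrm{out}_r\}$ and otherwise stops. By induction in topological order, every arc of $F$ carries mass exactly $1$, and mass $(\mathrm{in}_r-\mathrm{out}_r)_+$ stops at $r$.

Let $\lambda_a(P)$ be the mass whose complete trajectory is $P$. We consider only paths with $\lambda_a(P)>0$. Each has at least one arc and visits distinct resources. Define its *gain* and *cost* by

$$g_a(P):=\Delta^+_{r_k}-\Delta^-_{r_0}\le1,\qquad c_a(P):=\ln(m^24^k)+\sum_{j=1}^{k-1}\ln\frac{\deg(r_j)}{\mathrm{out}_{r_j}}\ge0.$$

Concavity of the $w_r$ gives

$$W^*-W(a)\le\sum_P\lambda_a(P)g_a(P).\tag{6}$$

By construction, $\lambda_a(P)\le\prod_{j=1}^{k-1}1/\mathrm{out}_{r_j}$, which says that

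$$\lambda_a(P)\le q(P)e^{c_a(P)}.\tag{7}$$

The total cost is small. Each arc carries unit mass, so

$$\sum_P\lambda_a(P)c_a(P)\le|F|\ln(4m^2)+\sum_{r:\,\mathrm{out}_r>0}\mathrm{out}_r\ln\frac{\deg(r)}{\mathrm{out}_r}.$$

By Jensen's inequality, the last sum is at most $|F|\ln(nm^2/|F|)\le2|F|\ln m+n/e$. Since $m\ge2$,

$$\sum_P\lambda_a(P)c_a(P)\le7\kappa n\ln m.\tag{8}$$

*Part 3: Paths with high barriers have small gains.* Fix $h\in[0,1/2]$. For a path $P$, let $u:=\max_{0<j<k}\Delta^-_{r_j}$, with $u:=0$ if $k=1$. Call $P$ *hard* if

$$\Delta^-_{r_0}>h\quad\text{and}\quad u-\Delta^+_{r_k}>h.$$

Since $u\le1$, a hard path satisfies

$$g_a(P)\le u-2h\le\frac{1-2h}{1+h}(u+h)\le\frac{1-2h}{1+h}\big(u+\Delta^-_{r_0}\big).$$

The numbers $u$ and $\Delta^-_{r_0}$ are the values of $\Delta^-$ at the tails of two different arcs of $P$. Each arc carries unit mass, and $\mathrm{out}_r\le x_r(a)$. Hence (1) gives

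$$\sum_{P\text{ hard}}\lambda_a(P)g_a(P)\le\frac{1-2h}{1+h}W(a)=\Big(\frac1{\varphi(h)}-1\Big)W(a).\tag{9}$$

Call $P$ *easy* if it is not hard and $g_a(P)>0$. We claim that an easy path has a *route* $a=a^0,a^1,\dots,a^s=a'$ with $s\le k$, in which each move exchanges one resource of one agent, and

$$W(a')=W(a)+g_a(P),\qquad W(a^l)\ge W(a)-h\ \text{ for all }l.\tag{10}$$

Let $i(j)$ be the agent of the arc of $P$ that leaves $r_j$. For $j<j'$, call $j\to j'$ *feasible* if $r_{j'}\notin a_{i(j)}$ and $a_{i(j)}-r_j+r_{j'}$ is a base for that agent. Every $j\to j+1$ is feasible. Choose a shortest sequence of feasible exchanges $0=j_0\to j_1\to\dots\to j_s=k$.

Suppose one agent owns two of these exchanges. By minimality, it cannot trade the resource dropped in the earlier one for the resource added in the later one. The exchange graph of any subset of its exchanges is therefore triangular and has exactly one perfect matching. By (M2), performing any subset of the $s$ exchanges produces a valid profile.

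If $\Delta^-_{r_0}\le h$, perform the exchanges from first to last. After $l\ge1$ of them, the objective has changed by $\Delta^+_{r_{j_l}}-\Delta^-_{r_0}\ge-h$. Otherwise $u-\Delta^+_{r_k}\le h$, and we perform them from last to first. Each intermediate change then has the form $\Delta^+_{r_k}-\Delta^-_{r_j}\ge-h$ with $0<j<k$. In both cases the final change is $g_a(P)>0$, which proves (10).

Fix one such route for every easy pair $(a,P)$. Its *label* consists of the set $\{j_1,\dots,j_{s-1}\}$ and the direction. A walk of length $k$ has at most $2^k$ possible labels. Given $P$, the label, an index $l$, and $a^l$, we recover $a$ by undoing exchanges.

*Part 4: Easy paths contribute little when $D$ is small.* Fix a distribution $\mu$ and a number $\Lambda>0$. We abbreviate $\lambda=\lambda_a(P)$, $g=g_a(P)$, and $c=c_a(P)$. Since $g\le1$,

$$g\le(\tau+1/\Lambda)c+\mathbf 1_{\{c\le\Lambda\}}(g-\tau c)_+.\tag{11}$$

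The first term is controlled by (8). For the second, put $f:=\sqrt{\mu/\pi}$. Since $\pi(a)=e^{-g/\tau}\pi(a')$,

$$\mu(a)\le2e^{-g/\tau}\mu(a')+2\pi(a)\big(f(a)-f(a')\big)^2.$$

Multiply this by $\lambda\mathbf 1_{\{c\le\Lambda\}}(g-\tau c)_+$ and sum over easy pairs $(a,P)$. Denote the two resulting sums on the right by $\Sigma_1$ and $\Sigma_2$.

By (7) and the bound $ze^{-z/\tau}\le\tau/e$, we have $\lambda e^{-g/\tau}(g-\tau c)_+\le q(P)\tau/e$. For fixed $a'$ and $P$, there are at most $2^k$ choices of $a$. Thus (5) gives

$$\Sigma_1\le\frac{2\tau}{e}\sum_P2^kq(P)\le\frac{2\tau n}{e}\sum_{k\ge1}2^{-k}\le n\tau.\tag{12}$$

For $\Sigma_2$, define $\mathcal E(y,y'):=\min\{\pi(y),\pi(y')\}(f(y)-f(y'))^2$. By (7), (10), and the Cauchy–Schwarz inequality,

$$\Sigma_2\le2e^{\Lambda+h/\tau}\sum_{(a,P)\text{ easy}}k\,q(P)\sum_{l=1}^s\mathcal E(a^{l-1},a^l).$$

Consider a fixed move $(y,y')$, in which agent $i$ drops resource $r$. A route uses this move only if its path contains an arc $(i,r,\cdot)$. There are fewer than $m$ such arcs. The path, the position of that arc, and the label then determine $a$. By (5), the coefficient of $\mathcal E(y,y')$ in the double sum is at most

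$$m\sum_{k\ge1}k^2\,2^k\,m^{-2}4^{-k}=\frac6m.$$

For $y,y'$ that differ only in agent $i$'s action, compare both $f(y)$ and $f(y')$ with $\sqrt{\mu_{-i}(y_{-i})/\pi_{-i}(y_{-i})}$. This gives

$$\mathcal E(y,y')\le2\Big(\sqrt{\mu(y)}-\sqrt{\mu^{(i)}(y)}\Big)^2+2\Big(\sqrt{\mu(y')}-\sqrt{\mu^{(i)}(y')}\Big)^2.$$

We use the standard inequality $\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2\le\mathrm{KL}(\mu\|\nu)$. It shows that the sum of $\mathcal E$ over all ordered single-agent moves is at most $4mnD(\mu)$. Hence

$$\Sigma_2\le48\,n\,e^{\Lambda+h/\tau}D(\mu).\tag{13}$$

Combining (6), (8), (9), and (11)–(13), every distribution $\mu$ satisfies

$$W^*-\frac{E_\mu[W]}{\varphi(h)}\le n\Big(9\kappa\tau\ln m+\frac{7\kappa\ln m}{\Lambda}+48e^{\Lambda+h/\tau}D(\mu)\Big).$$

Average over $\mu_0,\dots,\mu_{T-1}$, and use (4) and $\varphi\le1$:

$$\overline W_T\ge\varphi(h)W^*-n\Big(9\kappa\tau\ln m+\frac{7\kappa\ln m}{\Lambda}+48\,\Gamma\delta\, e^{\Lambda+h/\tau}\Big).\tag{14}$$

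*Part 5: Selecting the parameters.* At very low temperatures we use the smoothness argument of Vetta (2002) in place of (14). By concavity and (1),

$$\sum_i\big(U_i(a_i^*,a_{-i})-U_i(a)\big)\ge\sum_rx_r(a^*)\Delta_r^+-W(a)\ge W^*-2W(a).$$

A fault-free update has expected utility within $\tau\ln m$ of a best response, and a faulty update is within $\kappa$. Therefore

$$E[W(a(t))-W(a(t-1))]\ge\frac{W^*-2E[W(a(t-1))]}n-\tau\ln m-\kappa p_t.$$

Summing over $t$ and using $0\le W\le\kappa n$ gives

$$\overline W_T\ge\tfrac12W^*-\tfrac n2(\tau\ln m+\kappa\delta).\tag{15}$$

With at most $b$ blind agents, letting $T\to\infty$ gives (14) and (15) for $\overline W_\infty$ with $\delta=b/n$. So in all cases it remains to deduce (2) and (3) from $\delta\le e^{-\ell}$.

For (3), take $h=1/2$ and $\Lambda=1/(4\tau)$ in (14). Then

$$\Gamma\delta e^{\Lambda+h/\tau}\le(\kappa/\tau+\ln m)e^{-1/(4\tau)}=O(\kappa\tau\ln m),$$

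and (3) follows.

For (2), put $\theta:=\sqrt{\ln m/\ell}$ and $z:=\theta\ell$. If $\theta\ge1/2$, then (2) is trivial because $W^*\le\kappa n$. If $\tau\ell<\theta$, then $\varphi(\tau\ell)\le\frac12+2\theta$ and $\delta\le\ell^{-1/2}\le2\theta$, so (15) proves (2).

In the remaining case, take $\Lambda=z$ and $h=\min\{1/2,(1-2\theta)\tau\ell\}$. Then

$$\varphi(h)\ge\varphi(\tau\ell)-2\theta,\qquad \frac{\ln m}{\Lambda}=\theta,\qquad \delta e^{\Lambda+h/\tau}\le e^{-z}.$$

Here $1/\tau\le\ell/\theta=z/\theta^2$ and $1/\theta=z/\ln m\le2z$, so $\Gamma\le\theta(8\kappa z^4+z)$. Thus $\Gamma e^{-z}=O(\kappa\theta)$, and (14) proves (2). ∎

Intuitively, randomization repairs an allocation by crossing barriers, and a barrier of height $h$ is crossed at a rate of about $e^{-h/\tau}$. Repairs outpace faults when $h<\tau\ln(1/p)$. Each improvement can be started from either end of its path, and one of the two barriers is at most $1/2$. This is the origin of the threshold $\gamma=1/2$.

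## 4. Efficiency Breaks Down below the Critical Temperature

The adversary in Theorem 3.1 is far more powerful than a blind agent. Nevertheless, blind agents attain the same worst case.

**Theorem 4.1.** *There are absolute constants $C,c>0$ such that the following holds for all $b\ge1$ and $n\ge Cb$, with $\ell=\ln(n/b)$. Each game below is a singleton set cover game with $n$ agents, exactly $b$ of them blind, and $W^*\ge n/2$.*

1. *For every $\tau\in(0,1/2]$, some game in $\mathcal G(3,1)$ satisfies*
$$\mathrm{Eff}_\tau(G)\le\varphi(\tau\ell)+C\big(\tau\ln(1/\tau)+b/n\big).$$
2. *For every $m$ with $3\le m\le n/b$, some game in $\mathcal G(m,1)$ satisfies*
$$\mathrm{Eff}_\tau(G)\le1-c\,\frac{\ln m}{\ell}\qquad\text{for all }\tau>0.$$

*Proof:* We first analyze the hub game, and then assemble the two examples from copies of it.

*Part 1: One blind agent traps almost every pair.* Consider $G^\circ(K,h)$ and put $\varepsilon:=e^{-h/\tau}$. Call pair $j$ *trapped* if $X_j$ is on $H_j$ and $Y_j$ is not. We show that, in stationarity,

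$$\Pr[\text{pair }j\text{ is not trapped}]=O(K\varepsilon).\tag{16}$$

We may assume $K\varepsilon\le1$. Let each agent update at rate $1$ in continuous time, which leaves the stationary distribution unchanged. In stationarity, the flows into and out of any event $S$ are equal. Suppose every state of a disjoint event $S'$ enters $S$ at rate at least $\alpha$, and every state of $S$ leaves $S$ at rate at most $\beta$. Then

$$\Pr[S']\le(\beta/\alpha)\Pr[S].\tag{17}$$

Each $Y$-agent can always obtain utility $h$ from its low-valued resource. It therefore selects a given resource occupied by another agent with probability at most $\min\{\varepsilon,1/2\}$.

Write the state of pair $j$ as the positions of $(X_j,Y_j)$, omitting the index. A trapped pair becomes untrapped at rate at most $2\varepsilon$. Each of the states $(M,L)$, $(M,\text{hub})$, and $(H,H)$ becomes trapped at rate at least $1/2$. By (17), these three states have total probability at most $4\varepsilon$. The only other untrapped state is $(M,H)$.

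Let $y$ be the number of $Y$-agents on the hub. The quantity $(y-1)_+$ increases at rate at most $K\varepsilon$, and it decreases at rate at least $1$ whenever $y\ge2$. Hence $\Pr[y\ge2]\le K\varepsilon$. Divide the event that pair $j$ is in state $(M,H)$ and $y\le1$ as follows:

| Event | Position of $Z$ | $y$ |
|---|---|---|
| $S_0$ | spare | 0 |
| $S_1$ | hub | 0 |
| $S_2$ | hub | 1 |
| $S_3$ | spare | 1 |

From $S_0$, agent $Y_j$ moves to the hub at rate at least $1/3$. The resulting pair state $(M,\text{hub})$ has probability at most $4\varepsilon$ and is left at rate at most $2$. Thus $\Pr[S_0]\le24\varepsilon$.

Each of the transitions $S_3\to S_2$, $S_2\to S_1$, and $S_1\to S_0$ has rate at least $1/2$. The first and last hold because $Z$ selects its two actions with equal probability, whoever occupies the hub. The event $S_0$ is left at rate at most $K+2\le3K$. The events $S_1$ and $S_2$ are left at rate at most $4+K\varepsilon\le5$. Indeed, leaving requires an update of $X_j$, $Y_j$, $Z$, or the $Y$-agent on the hub, or else a move of another $Y$-agent onto the occupied hub. By (17),

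$$\Pr[S_1]\le6K\Pr[S_0],\qquad \Pr[S_2]\le10\Pr[S_1],\qquad\Pr[S_3]\le10\Pr[S_2].$$

This proves (16).

The resources $H_j,M_j,L_j$ contribute at most $1+h$ when pair $j$ is trapped, and at most $2$ otherwise. Hence

$$\overline W_\infty\le2+K\big(1+h+O(Ke^{-h/\tau})\big).\tag{18}$$

Games on disjoint resource sets evolve independently in continuous time. So (18) also holds for each copy of the hub game within a disjoint union.

*Part 2: The first statement.* Take $b$ copies of $G^\circ(K,h)$ with

$$K=\lfloor(n/b-1)/2\rfloor,\qquad h=\min\{1/2,\ \tau\ell+\tau\ln(1/\tau)\}.$$

Give each remaining agent one private resource of value $0$. Then $n<b(2K+3)$ and $W^*\ge b(\frac32K+1)\ge n/2$.

If $h=1/2$, then $\mathrm{Eff}_\tau\le1=\varphi(h)$. Otherwise $Ke^{-h/\tau}\le\tau$, and (18) gives $\mathrm{Eff}_\tau\le\varphi(h)+O(\tau+1/K)$. In both cases $\varphi(h)\le\varphi(\tau\ell)+\frac43\tau\ln(1/\tau)$, and the statement follows.

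*Part 3: The second statement.* Put $\tau_0:=1/(8\ell)$ and $d:=\tau_0\ln m\le1/8$. Take $b$ copies of $G^\circ(K,1/4)$ with $K=\lfloor n/(4b)\rfloor$. At least $n/3$ agents remain. Give each of them $m$ private resources, one of value $1$ and the others of value $1-d$. Then $n/2\le W^*\le n$.

If $\tau\le\tau_0$, then $Ke^{-1/(4\tau)}\le b/n$. By (18), each copy falls short of its optimum by at least $K(\frac12-O(b/n))-2$. For large $n/b$, the total loss is at least $n/20$. This suffices because $\ln m\le\ell$.

If $\tau\ge\tau_0$, then $e^{-d/\tau}\ge1/m$. Each remaining agent selects a resource of value $1-d$ with probability at least $(m-1)/(2m-1)\ge1/3$. The total loss is at least $nd/9=n\ln m/(72\ell)$. ∎

Intuitively, the blind agent does its damage by switching. When it leaves the hub, some $Y_j$ moves in, and $X_j$ takes the resource that $Y_j$ left. When it returns, $Y_j$ is displaced to its low-valued resource. This cycle reaches a given pair at a rate of order $1/K$, whereas randomization repairs a pair at a rate of order $e^{-h/\tau}$.

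Dividing (2) and (3) by $W^*$ and comparing with Theorem 4.1 gives the exact law.

**Corollary 4.2.** *Fix $\kappa\ge1$ and $\sigma\in(0,1/2]$. For $m\ge3$ and $b\ge1$, consider all games in $\mathcal G(m,\kappa)$ with $n$ agents, at most $b$ blind agents, and $W^*\ge\sigma n$.*

1. *For fixed $m$, as $\tau\to0$ and $b/n\to0$ at any relative speed,*
$$\inf_G\mathrm{Eff}_\tau(G)=\varphi\big(\tau\ln(n/b)\big)+o(1).$$
2. *If $n/b\ge\max\{m,C\}$, then both $\sup_\tau\inf_G\mathrm{Eff}_\tau(G)$ and $\inf_G\sup_\tau\mathrm{Eff}_\tau(G)$ equal*
$$1-\Theta\Big(\frac{\ln m}{\ln(n/b)}\Big),$$
*with constants depending only on $\kappa$ and $\sigma$. The temperature $\tau=1/\ln(n/b)$ attains this order.*

The class includes games with no blind agents, so this one temperature serves both nominal and compromised communication. Knowing the game improves the worst-case loss by at most a constant factor. Some lower bound on $W^*/n$ is needed, since adding agents of no value would otherwise make $b/n$ arbitrarily small.

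The case $b=1$ shows how much one failure matters. If $\tau\ln n\to0$, a single blind agent can reduce efficiency to $1/2+o(1)$. At the best temperature, it can still force a loss of order $n/\ln n$, although its own action is worth at most $1$.

## 5. Recovery Breaks Down without Matroid Action Sets

A burst of faults that reaches every agent can produce any profile. By (3), average welfare in a matroid game recovers to within $O(\kappa n\tau\ln m)$ of optimal over the next $e^{1/\tau}$ fault-free updates per agent. We now show that no other family of incomparable actions has such a guarantee.

**Theorem 5.1.** *Let $\mathcal F$ be a nonempty finite family of finite sets, none containing another, that is not the set of bases of a matroid. There is $c=c(\mathcal F)>0$ with the following property. For infinitely many $n$, there are an $n$-agent set cover game, in which every action set is a copy of $\mathcal F$, and an initial profile, such that fault-free log-linear learning satisfies*

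$$E[W(a(t))]\le W^*-cn\qquad\text{for all }\tau>0\text{ and }t\le e^{cn}.$$

*Proof:* We construct two well-separated optimal profiles, and then make one of them inefficient.

*Part 1: Two separated profiles.* Apply (M3) to the downward closure of $\mathcal F$. Choose $A,B\in\mathcal F$ with $A\supseteq S+e_1$ and $B\supseteq S+e_2+e_3$. Then $e_2,e_3\notin A$ and $e_1\notin B$.

There are a constant $\eta\in(0,1]$ and infinitely many $3$-regular bipartite graphs on $n=2K$ vertices in which every set $Q$ of at most $K$ vertices has at least $\eta|Q|$ outgoing edges (e.g., Marcus et al., 2015). Take such a graph with $K$ large, and split its edges into three perfect matchings.

The vertices are the agents. Each edge in matching $j$ is a resource of value $1$, and it plays the role of $e_j$ for both endpoints. Each agent's copies of the elements of $S$ are private and have value $1$. Its other resources are private and have value $0$. Let $W_0$ be the resulting objective, and let $V:=n|S|+3K$ be the total value.

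An action has *type $A$* if it contains $S+e_1$, and *type $B$* otherwise. Replacing an action by $A$ or $B$ according to its type cannot lower $W_0$. Indeed, an action that contains $S$ loses no resource of positive value. Any other action gains an element of $S$ and loses at most the value of $e_1$.

After these replacements, let $n^j_{AA}$ and $n^j_{BB}$ count the edges of matching $j$ whose endpoints both have the indicated type. The uncovered value is $U=n^1_{BB}+n^2_{AA}+n^3_{AA}$. The difference $d=n^j_{BB}-n^j_{AA}$ equals the number of type-$B$ agents minus $K$, so it is the same for all $j$. Moreover, $d\le n^1_{BB}\le U$. The number of edges joining equal types is therefore $2U+d\le3U$.

In the initial profile $a(0)$, let the left side play $B$ and the right side play $A$. Let $Q(a)$ be the set of agents whose type differs from their initial type. The edges joining equal types are exactly those leaving $Q(a)$. Hence

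$$W_0(a)\le V-\eta|Q(a)|/3\qquad\text{whenever }|Q(a)|\le K.\tag{19}$$

*Part 2: Making the initial profile inefficient.* Choose $J:=\lfloor\eta K/6\rfloor$ edges of the first matching, and call their left endpoints *marked*. For each chosen edge, give the right endpoint a private resource of value $0$ in place of that edge. The new objective satisfies $W\le W_0$ and $W(a(0))=V-J$. The profile in which the left side plays $A$ and the right side plays $B$ shows that $W^*=V$.

A marked agent of type $B$ leaves uncovered a unit of value that only it can cover. Thus $V-W(a)\ge J-|Q(a)|$. Together with (19), this gives

$$V-W(a)\ge\eta J/6\ \text{ if }|Q(a)|\le K,\qquad W(a)\le W(a(0))-J\ \text{ if }|Q(a)|=K.$$

*Part 3: No temperature recovers.* Since $\pi$ is stationary, $\Pr[a(t)=a]\le\pi(a)/\pi(a(0))$. The probability of reaching $|Q|=K$ within $e^n$ steps is therefore at most $e^n|\mathcal F|^ne^{-J/\tau}$. This is at most $1/2$ whenever $\tau\le\tau_0$, for a suitable constant $\tau_0=\tau_0(\mathcal F)>0$. Since $|Q|$ changes by at most one per step, the expected loss at these temperatures is at least $\eta J/12$ for all $t\le e^n$.

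If $\tau\ge\tau_0$, every update selects $B$ with probability at least $\rho:=e^{-\kappa/\tau_0}/|\mathcal F|$, where $\kappa$ is the largest size of an action. Each marked agent starts at $B$, so it plays $B$ with probability at least $\rho$ at every time. The expected loss is at least $\rho J$.

In both cases the loss is linear in $n$. ∎

Intuitively, without matroids an agent may have to trade one resource for two. Improvements then branch rather than follow paths, and their barriers can grow with the size of the system.

## 6. Conclusion

For singleton and matroid games with bounded action sets, bounded concave marginal values, and an optimum proportional to the number of agents, we have determined the limiting worst-case efficiency of log-linear learning with a small fraction of blind agents. As a function of $\tau\ln(n/b)$, it rises from the price of anarchy $1/2$ to full efficiency, which it reaches at $\tau=1/(2\ln(n/b))$. The same guarantee holds under adaptive faults, and the rule $\tau=1/\ln(n/b)$ has worst-case loss of optimal order.

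Our negative results concern log-linear learning at a common, constant temperature. We have not determined how much other learning rules can reduce the logarithmic loss, or the exact efficiency curve when $\tau\ln m$ does not vanish.
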